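# An exact criterion for the generic normality of mappings with a convex Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous convex function on a closed convex subset $K$ of a Banach space, bounded from below and having a bounded minimizing sequence. Consider the bounded self-mappings of $K$ which do not increase $f$. Barshad, Reich and Zaslavski proved that if $f$ is uniformly continuous, then a generic such mapping is normal and minimizes $f$ along every trajectory. We show that the latter conclusion holds if and only if $f$ satisfies a uniform version of upper quasicontinuity. When $f$ is bounded on bounded sets, this condition is also equivalent to generic normality and to generic weak normality. For continuous $f$, we prove a parallel criterion for continuous mappings. If $K$ has a relative interior point, no further condition on $f$ is needed and the exceptional mappings form a $\sigma$-porous set. In contrast, generic minimization fails for a locally Lipschitz convex function on the positive cone of $\ell_2$.

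## 1. Introduction and background

Throughout, $X$ is a real Banach space, $K\subset X$ is nonempty, closed and convex, and $f:K\to\mathbb R$ is convex, lower semicontinuous and bounded from below. In particular, $f$ is continuous on every segment in $K$. Put $m:=\inf f$ and
$$E(R,b):=\{y\in K:\|y\|\le R,\ f(y)\le b\}.$$

Let $\mathfrak A$ consist of the mappings $A:K\to K$ such that $\|A\|:=\sup_{x\in K}\|Ax\|<\infty$ and $f(Ax)\le f(x)$ for all $x\in K$. It is complete in the metric $\rho(A,B):=\sup_{x\in K}\|Ax-Bx\|$. We always assume that $\mathfrak A\ne\emptyset$, which means that $f$ has a bounded minimizing sequence.

The space $\mathfrak M$ of all sequences in $\mathfrak A$ carries the product topology, called the *weak topology*. The space $\mathfrak M_b$ of bounded sequences carries the metric $\sup_n\rho(A_n,B_n)$, which defines the *strong topology*. Restricting to continuous mappings gives the spaces $\mathfrak A_c$, $\mathfrak M_c$ and $\mathfrak M_{bc}$. All these spaces are completely metrizable. A set is *residual* if it contains a countable intersection of open dense sets.

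**Definition 1.1** ([4], [1]). A sequence $\{A_n\}\in\mathfrak M$ is *normal* if for each $\varepsilon>0$ there is $\delta>0$ such that $f(A_nx)<f(x)-\delta$ for all $n$ whenever $f(x)\ge m+\varepsilon$.

It is *weakly normal* if for each $\varepsilon>0$ there are $\delta_N>0$ with $\limsup_N N\delta_N=\infty$ such that $f(A_nx)<f(x)-\delta_N$ whenever $n\le N$ and $f(x)\ge m+\varepsilon$.

**Definition 1.2.** A mapping $A\in\mathfrak A$ is *minimizing* if $f(A^nx)\to m$ for every $x\in K$.

A sequence $\{A_n\}\in\mathfrak M$ is *stably minimizing* if for each $\varepsilon>0$ and $b\in\mathbb R$ there are $\delta>0$ and $N\in\mathbb N$ such that
$$f(B_{\nu(N)}\cdots B_{\nu(1)}x)<m+\varepsilon$$
whenever $\{B_n\}\in\mathfrak M$, $\sup_n\rho(A_n,B_n)<\delta$, $\nu:\mathbb N\to\mathbb N$ and $f(x)\le b$.

A mapping is called normal, or stably minimizing, if the corresponding constant sequence is. Either property implies that it is minimizing.

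For bounded $K$ and uniformly continuous $f$, generic normality and minimization are due to Gabour, Reich and Zaslavski [4]; see also [8]. Barshad, Reich and Zaslavski [1] removed the boundedness of $K$. Still assuming uniform continuity, they proved generic normality in $\mathfrak A$, $\mathfrak A_c$, $\mathfrak M_b$ and $\mathfrak M_{bc}$, generic weak normality in $\mathfrak M$ and $\mathfrak M_c$, and the resulting convergence theorems. Porosity results are known for Lipschitz $f$, and convergence results are known for continuous $f$ whose minimizing sequences all converge to one point; see [9] and [10, Chapter 4].

All these results give sufficient conditions. We show that the following condition is both necessary and sufficient. It is a one-sided, uniform variant of Kempisty's quasicontinuity [5].

**Definition 1.3.** The function $f$ has *property* (Q) if for all $R,\eta>0$ and $b\in\mathbb R$ there are $\delta>0$ and $P:E(R,b)\to K$ such that, for each $y\in E(R,b)$,
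$$\|Py-y\|\le\eta,\qquad f(w)\le f(y)+\eta\quad\text{for all }w\in K\text{ with }\|w-Py\|\le\delta.$$
It has *property* (Q$_c$) if $P$ can always be chosen continuous.

If $f$ is uniformly continuous on bounded sets, then it is bounded on bounded sets and has (Q$_c$), with $Py=y$. The next two examples show that the geometry of $K$ also matters.

**Example 1.4.** Every continuous $f$ as above on the positive cone $K$ of $c_0$ has (Q$_c$).

Choose $\kappa>0$ such that $f(u)\le f(0)+1$ for $u\in K$ with $\|u\|\le2\kappa$. Given $R$ and $\eta$, let $2e(y)$ be the supremum of the radii in $(0,\eta/2]$ for which the oscillation of $f$ on the ball of $K$ about $y$ is at most $\eta/2$. Then $e$ is positive and Lipschitz. Put
$$y_i^\flat:=\max\{y_i-e(y),0\},\qquad y_i^\sharp:=\kappa\min\{1,y_i/e(y)\},\qquad Py:=(1-\gamma)y^\flat+\gamma y^\sharp,$$
where $\gamma\in(0,1)$. The mapping $P$ is continuous, and $\|Py-y\|\le\eta/2+\gamma(R+\kappa)$ if $\|y\|\le R$.

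Let $w\in K$ satisfy $\|w-Py\|\le\gamma\kappa$, and write $w=(1-\gamma)y^\flat+\gamma u$. Then $\|u-y^\sharp\|\le\kappa$. Also $u\ge0$, because for each $i$ either $y_i^\sharp=\kappa$ or $y_i^\flat=0$. Hence $f(w)\le f(y)+\eta/2+\gamma(f(0)+1-m)$. It remains to take $\gamma$ small.

**Example 1.5.** Let $K$ be the positive cone of $\ell_2$, or its intersection with the closed ball of radius $4$ about the origin. Define
$$g_n(x):=\max_{k\le n}(1-2^kx_k)^+,\qquad f(x):=\sup_n\,(g_n(x)+x_n-2)^+.$$
The $n$th term vanishes when $x_n\le1$, so locally only finitely many terms occur. Thus $f$ is convex and locally Lipschitz, and $0\le f(x)\le\|x\|$.

Let $e_n$ be the unit vectors and $y_n:=(2^{-k})_{k\ge1}+3e_n$, so that $f(y_n)=1+2^{-n}$. If $n\ge2$, $v\in K$ and $\|v-y_n\|\le1/4$, then $\|v\|\le4$. Therefore $v_k\le4/\sqrt{n-1}$ for some $k<n$. The point $w:=v-v_ke_k\in K$ satisfies $g_n(w)=1$, whence $f(w)\ge f(y_n)+3/4$. So (Q) fails for $R=4$, $b=2$ and $\eta=1/4$.

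The main theorems are stated in Section 2, and Section 3 contains the tools. Sections 4 and 5 establish sufficiency. Section 6 establishes necessity by two constructions, one for arbitrary and one for continuous mappings. The proofs are assembled in Section 7.

## 2. Statements of the main results

**Theorem 2.1.** *The following statements are equivalent.*

(a) *The function $f$ has property* (Q).

(b) *The minimizing mappings form a residual subset of $\mathfrak A$.*

(c) *The stably minimizing mappings form a residual subset of $\mathfrak A$.*

(d) *The stably minimizing sequences form a residual subset of $\mathfrak M_b$ in the strong topology.*

*If $f$ is bounded on bounded sets, they are also equivalent to each of the following.*

(e) *The normal mappings form a residual subset of $\mathfrak A$.*

(f) *The normal sequences form a residual subset of $\mathfrak M_b$ in the strong topology.*

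(g) *The weakly normal sequences form a residual subset of $\mathfrak M$ in the weak topology.*

By the *continuous case* we mean that $f$ is continuous, $\mathfrak A_c\neq\emptyset$, and (Q), $\mathfrak A$, $\mathfrak M$, $\mathfrak M_b$ are replaced by (Q$_c$), $\mathfrak A_c$, $\mathfrak M_c$, $\mathfrak M_{bc}$, respectively.

**Theorem 2.2.** *Theorem 2.1 also holds in the continuous case.*

Thus, for the function of Example 1.5, generic minimization fails in both $\mathfrak A$ and $\mathfrak A_c$. Remark 5.2 explains how the convergence assertions of [1, Theorems 2.1–2.3] extend to our setting.

Denote open balls by $\mathbb B(y,r)$. As in [10], a subset $Z$ of a complete metric space is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every ball $\mathbb B(y,r)$ with $r\le r_0$ contains a ball of radius $\alpha r$ disjoint from $Z$. A countable union of porous sets is *$\sigma$-porous*. The *relative interior* of $K$ is its interior in its closed affine hull.

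**Theorem 2.3.** (i) *Suppose that $K$ has nonempty relative interior. Then all elements of $\mathfrak A$, and of $\mathfrak M_b$, outside a $\sigma$-porous set are normal and stably minimizing. The same holds in the continuous case.*

(ii) *Suppose that $K$ is separable and has empty relative interior. Then there is a bounded, lower semicontinuous, convex function on $K$, attaining its infimum, for which the minimizing mappings are not residual in $\mathfrak A$.*

Part (i) covers $K=X$ and every finite-dimensional $K$. It does not require $f$ to be bounded on bounded sets. Its hypothesis on $K$ cannot be replaced by the uniform continuity of $f$ (Example 7.1).

## 3. Auxiliary results

For $q\in\mathbb N$, put $I_q:=[m+1/q,m+q]$ and $J_q:=[m+1/q,\infty)$. Let $I$ be one of these intervals. The *margin* $\mu_I(A)$ of $A\in\mathfrak A$ is the supremum of the numbers $\delta\in(0,1]$ such that
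$$x,w\in K,\quad f(x)\in I,\quad\|w-Ax\|\le\delta\quad\Longrightarrow\quad f(w)\le f(x)-\delta.\tag{3.1}$$
It is zero if there is no such number.

**Lemma 3.1.** *The function $\mu_I$ is $1$-Lipschitz on $\mathfrak A$. Moreover, suppose that $\varepsilon>0$, $[m+\varepsilon,b]\subset I$, $\mu_I(B_n)\ge\delta$ for $n\le N$, and $N\delta>b-m$. Then $f(B_N\cdots B_1x)<m+\varepsilon$ whenever $f(x)\le b$.*

*Proof.* If (3.1) holds for $A$ and $\delta>\rho(A,B)$, then it holds for $B$ and $\delta-\rho(A,B)$. This proves the first assertion. If the second failed, all values of $f$ along the trajectory would lie in $I$. Each of the $N$ steps would then lower $f$ by at least $\delta$, which is impossible. $\square$

We use a version of the convex combination perturbation of [4] and [1]. Given $q$, fix $z\in K$ with $f(z)\le m+1/(4q)$. By a *cutoff* we mean a function $\psi\circ f$, where $\psi:\mathbb R\to[0,1]$ is continuous. Let $\lambda$ be a cutoff which equals $1$ where $f\in J_q$ and $0$ where $f\le m+1/(2q)$. For $\gamma\in(0,1)$, set
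$$A_\gamma x:=Ax+\gamma\lambda(x)(z-Ax).$$
By convexity,
$$f(A_\gamma x)\le f(x)-\frac{\gamma\lambda(x)}{4q},\qquad\rho(A,A_\gamma)\le\gamma(\|A\|+\|z\|).\tag{3.2}$$
Thus $A_\gamma\in\mathfrak A$, and $A_\gamma$ is continuous if $A$ and $f$ are.

The next lemma locates a failure of (Q) between two fixed levels of $f$.

**Lemma 3.2.** *If* (Q) *fails, there are $R,r>0$ and $t>s>m$ such that the sets $E:=E(R,s)$ and $H:=\{f\ge t\}$ are nonempty and*
$$\operatorname{dist}(P(E),H)=0\quad\text{for every }P:E\to K\text{ with }\sup_{y\in E}\|Py-y\|\le r.\tag{3.3}$$
*If $f$ is continuous and* (Q$_c$) *fails, the same holds with $P$ restricted to continuous mappings.*

*Proof.* Suppose the conclusion is false. Then for all $R,r>0$ and $t>s>m$ there are $T:E(R,s)\to K$ and $\delta>0$ such that $T$ moves points by at most $r$, and $f<t$ at all points of $K$ within $2\delta$ of a value of $T$.

Fix $R$, $b$ and $\eta\in(0,1)$. Put $s_i:=m+i\eta/3$ and choose $n\ge1$ with $s_n\ge b$. Starting from $P_0y=y$, we construct $P_i:E(R,b)\to K$ for $i\le n$ such that
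$$\|P_iy-y\|\le(1-2^{-i})\eta,\qquad f(P_iy)\le\max\{f(y),s_{i+2}\}.\tag{3.4}$$
Let $r_i:=2^{-i}\min\{\eta,\delta_1,\dots,\delta_{i-1}\}$. Take $T_i$ and $\delta_i$ as above for the parameters $R+1$, $r_i$, $s=s_{i+1}$ and $t=s_{i+2}$. Let $\chi_i$ be a cutoff equal to $1$ where $f\le s_i$ and to $0$ where $f\ge s_{i+1}$. If $\chi_i(y)>0$, then $P_{i-1}y\in E(R+1,s_{i+1})$, and we set
$$P_iy:=(1-\chi_i(y))P_{i-1}y+\chi_i(y)T_iP_{i-1}y.$$
Otherwise we set $P_iy:=P_{i-1}y$. Convexity gives (3.4).

Each $y\in E(R,b)$ satisfies $s_{i-1}\le f(y)\le s_i$ for some $1\le i\le n$. For this $i$, we have $P_iy=T_iP_{i-1}y$ and $\|P_ny-P_iy\|\le\sum_{j>i}r_j\le\delta_i$. Consequently, if $w\in K$ and $\|w-P_ny\|\le\min_j\delta_j$, then $f(w)<s_{i+2}\le f(y)+\eta$. This proves (Q).

If $f$ and the $T_i$ are continuous, then so are the $P_i$, since $\|P_iy-P_{i-1}y\|\le r_i\chi_i(y)$. In that case we obtain (Q$_c$). $\square$

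The following fact is standard.

**Lemma 3.3.** *Let $Y$ and $Z$ be nonempty complete metric spaces and let $S\subset Y$. If $S\times Z$ is residual in $Y\times Z$, then $S$ is residual in $Y$.*

*Proof.* Let $G_k$ be open dense sets with $\bigcap_kG_k\subset S\times Z$, and let $\mathcal F_0:=\{Y\times Z\}$. Inductively, choose a maximal family $\mathcal F_k$ of nonempty open boxes $U\times V\subset G_k$ with pairwise disjoint first factors, such that $\operatorname{diam}V\le1/k$ and $U\times\overline V$ lies in a member of $\mathcal F_{k-1}$. By maximality and induction, the union of the first factors of $\mathcal F_k$ is dense.

A point $y$ lying in all these unions determines a nested sequence of boxes. Completeness gives $z$ with $(y,z)\in\bigcap_kG_k$, so $y\in S$. $\square$

We also need a variant of Mycielski's theorem on independent sets [6]. The proof adapts his construction. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$.

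**Lemma 3.4.** *Let $Y$ be a complete metric space without isolated points, and let $\mathcal R_p\subset Y^p$ be residual for each $p\in\mathbb N$. Suppose that $U\subset Y$ is nonempty and open, and that the sets $\mathcal L_n\subset Y$ satisfy $\operatorname{dist}(y,\mathcal L_n)\le1/n$ for all $y\in U$.*

*Then there are $y_*\in U$, points $l_n\in\mathcal L_n$ converging to $y_*$, and pairwise disjoint Cantor sets*
$$\mathcal C_{n,j}\subset\mathbb B(l_n,1/j)\setminus\{y_*\},\qquad j\ge n,$$
*such that every $p$-tuple of distinct points of $\{y_*\}\cup\bigcup_{n,j}\mathcal C_{n,j}$ belongs to $\mathcal R_p$.*

*Proof.* Choose open dense sets $O_{p,j}\subset Y^p$, decreasing in $j$, with $\bigcap_jO_{p,j}\subset\mathcal R_p$. We construct finite families of nonempty open sets, each with one marked member. Initially the only member is the marked set $U$.

At stage $j$, choose $l_j\in\mathcal L_j$ within $2/j$ of a point of the marked set. Replace each unmarked member by two copies of itself, and add the balls $\mathbb B(l_n,1/j)$, $n\le j$, as unmarked members. Then shrink all members so that:

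- their closures are pairwise disjoint and lie in the sets from which they came;
- their diameters are at most $1/j$;
- for $p\le j$, the product of any $p$ distinct members lies in $O_{p,j}$.

This takes finitely many shrinkings, since $Y$ has no isolated points and the $O_{p,j}$ are open and dense.

The marked sets shrink to a point $y_*$, and $l_j\to y_*$. The descendants of the ball $\mathbb B(l_n,1/j)$ added at stage $j$ define $\mathcal C_{n,j}$. Any $p$ distinct points of the resulting set lie in distinct members at all late stages, so their tuple belongs to $\mathcal R_p$. $\square$

## 4. Residual sets of mappings and of sequences of mappings with positive margins

**Lemma 4.1.** *Assume* (Q). *Let $I=I_q$, or let $I=J_q$ if $f$ is bounded on bounded sets. For all $R,r>0$ there is $\delta>0$ such that each $A\in\mathfrak A$ with $\|A\|\le R$ is within distance $r$ of some $A'\in\mathfrak A$ with $\mu_I(A')\ge\delta$. The same holds in the continuous case.*

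*Proof.* Take $z$ and $\lambda$ as in (3.2), and enlarge $R$ so that $\|z\|\le R$. Choose $\gamma\in(0,1)$ with $4R\gamma\le r$, and put $\eta:=\min\{r/2,\gamma/(8q)\}$.

If $I=I_q$, let $b:=m+q+1$, and let $\chi$ be a cutoff which equals $1$ where $f\in I$ and vanishes unless $m+1/(2q)<f<b$. If $I=J_q$, let $b:=\sup\{f(y):y\in K,\ \|y\|\le R\}$ and $\chi:=\lambda$. Let $P$ and $\delta_0$ be given by (Q) for $R$, $b$ and $\eta$.

Put $Tx:=(1-\gamma)Ax+\gamma z$. If $\chi(x)>0$, then $f(Tx)\le f(x)-\gamma/(4q)$ and $Tx\in E(R,b)$. For such $x$ we therefore have $\|PTx-Ax\|\le r$ and
$$f(w)\le f(x)-\frac{\gamma}{8q}\quad\text{for all }w\in K\text{ with }\|w-PTx\|\le\delta_0.$$
Define $A'x:=(1-\chi(x))Ax+\chi(x)PTx$ when $\chi(x)>0$, and $A'x:=Ax$ otherwise. Then $A'\in\mathfrak A$, $\|A'x-Ax\|\le r\chi(x)$ and $\mu_I(A')\ge\min\{\delta_0,\gamma/(8q)\}$. If $f$, $A$ and $P$ are continuous, so is $A'$. $\square$

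**Theorem 4.2.** *Under the hypotheses of Lemma 4.1, the following assertions hold, also in the continuous case.*

(i) *The set $\{A:\mu_I(A)>0\}$ is open and dense in $\mathfrak A$.*

(ii) *The set $\{\{A_n\}\in\mathfrak M_b:\inf_n\mu_I(A_n)>0\}$ is strongly open and strongly dense in $\mathfrak M_b$.*

(iii) *For each $k\in\mathbb N$, the set*
$$\mathcal O_{I,k}:=\Big\{\{A_n\}\in\mathfrak M: N\min_{n\le N}\mu_I(A_n)>k\text{ for some }N\Big\}$$
*is weakly open and weakly dense in $\mathfrak M$, and its intersection with $\mathfrak M_b$ is strongly dense in $\mathfrak M_b$.*

*Proof.* Openness follows from Lemma 3.1. Density in (i) and (ii) follows from Lemma 4.1, because $\delta$ does not depend on $A$. The set in (iii) contains the set in (ii). Finally, $\mathfrak M_b$ contains the eventually constant sequences and so is weakly dense in $\mathfrak M$. $\square$

**Theorem 4.3.** *If $K$ has nonempty relative interior, then for all $q,R\in\mathbb N$ the set*
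$$Z_{q,R}:=\Big\{\{A_n\}\in\mathfrak M_b:\sup_n\|A_n\|\le R,\ \inf_n\mu_{J_q}(A_n)=0\Big\}$$
*is porous in $\mathfrak M_b$, and $\{A:\|A\|\le R,\ \mu_{J_q}(A)=0\}$ is porous in $\mathfrak A$. The same holds in the continuous case.*

*Proof.* A lower semicontinuous convex function on a Banach space is continuous in the interior of its effective domain [7, Proposition 3.3]. Hence $f$ is continuous in the relative interior of $K$. By convexity, its infimum there is $m$. We can therefore choose $z$ in (3.2) and $\kappa>0$ so that the closed $\kappa$-ball about $z$ in the closed affine hull of $K$ lies in $\{x\in K:f(x)\le m+1/(4q)\}$.

If $f(x)\in J_q$, $w\in K$ and $\|w-A_\gamma x\|\le\gamma\kappa$, then $w=(1-\gamma)Ax+\gamma z'$ with $z'$ in this ball. Thus $f(w)\le f(x)-3\gamma/(4q)$. It follows that
$$\mu_{J_q}(A_\gamma)\ge c\gamma,\qquad\text{where }c:=\min\{\kappa,1/(2q)\}.$$

Let $\{A_n\}\in\mathfrak M_b$ and $0<r\le1$. If $\sup_n\|A_n\|>R+1$, then $\mathbb B(\{A_n\},r)$ misses $Z_{q,R}$. Otherwise, put $\gamma:=r/(2(R+1+\|z\|))$. The sequence $\{(A_n)_\gamma\}$ is within $r/2$ of $\{A_n\}$. The open ball of radius $c\gamma\le r/2$ about it misses $Z_{q,R}$, by Lemma 3.1. Since $c\gamma/r$ is a constant, $Z_{q,R}$ is porous.

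The same argument applies to single mappings. It also applies in the continuous case, where $A_\gamma$ is continuous. $\square$

## 5. Applications of positive margins to the minimization of convex functions

**Theorem 5.1.** *Let $\{A_n\}\in\mathfrak M$.*

(i) *If $\inf_n\mu_{I_q}(A_n)>0$ for all $q$, then $\{A_n\}$ is stably minimizing.*

(ii) *If $\inf_n\mu_{J_q}(A_n)>0$ for all $q$, then $\{A_n\}$ is normal and stably minimizing, and $\delta$ in Definition 1.2 can be chosen independently of $b$.*

(iii) *If $\{A_n\}\in\bigcap_{q,k}\mathcal O_{J_q,k}$, then $\{A_n\}$ is weakly normal. Moreover, for each $\varepsilon>0$ and $b\in\mathbb R$ there are a weak neighborhood $U$ of $\{A_n\}$ and $N\in\mathbb N$ such that $f(B_N\cdots B_1x)<m+\varepsilon$ whenever $\{B_n\}\in U$ and $f(x)\le b$.*

*Proof.* In (i), choose $I=I_q\supset[m+\varepsilon,b]$. In (ii), choose $I=J_q$ with $1/q\le\varepsilon$. Put $\delta:=\frac12\inf_n\mu_I(A_n)$. If $\rho(A_n,B_n)<\delta$, then $\mu_I(B_n)\ge\delta$, so Lemma 3.1 applies with any $N>(b-m)/\delta$. Normality in (ii) follows from (3.1).

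In (iii), choose $1/q\le\varepsilon$ and put $\delta_N:=\frac12\min_{n\le N}\mu_{J_q}(A_n)$. The numbers $N\delta_N$ are unbounded and $\delta_N$ is nonincreasing, so every $\delta_N$ is positive. Weak normality follows from (3.1). Now take $N$ with $N\delta_N>b-m$, let
$$U:=\{\{B_n\}:\rho(A_n,B_n)<\delta_N\text{ for }n\le N\},$$
and apply Lemma 3.1. $\square$

**Remark 5.2.** Suppose that $f$ is bounded on bounded sets. For $B_0\in\mathfrak A$, we may then take $b=\sup_Kf\circ B_0$ in Theorem 5.1 and start the trajectories at $B_0x$. Together with Theorem 4.2, this gives the assertions of [1, Theorems 2.1–2.3] about $\mathfrak A$, $\mathfrak M$ and $\mathfrak M_b$ under (Q). If $f$ is also continuous, it gives those about $\mathfrak A_c$, $\mathfrak M_c$ and $\mathfrak M_{bc}$ under (Q$_c$).

## 6. Nonmeager sets of mappings which are not minimizing

**Theorem 6.1.** *If* (Q) *fails, then every residual subset of $\mathfrak A$ contains a mapping which is not minimizing.*

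*Proof.* Let $G=\bigcap_pG_p$, where each $G_p$ is open and dense in $\mathfrak A$. Take $E,H,s,r$ from Lemma 3.2. For each $n$ there is $y_n\in E$ such that
$$\operatorname{dist}(v,H)<1/n\quad\text{for all }v\in K\text{ with }\|v-y_n\|\le r,\tag{6.1}$$
since otherwise a pointwise choice of $P$ would contradict (3.3). The set $\Omega:=\{f>s\}$ is nonempty and open in $K$. We shall find a member of $G$ with a trajectory contained in $\Omega$.

*Step 1. A ball in which values can be raised.* Since $s>m$ and $\Omega\ne\emptyset$, there are distinct $z_0,z_1\in K\setminus\Omega$. Choose $\phi\in X^*$ with $\phi(z_1-z_0)=1$.

Partition $\mathbb R$ into sets $T_n$, $n\in\mathbb N$, each meeting every Cantor subset of $\mathbb R$. This is Bernstein's classical construction: well-order the pairs consisting of a Cantor set and an index in order type $2^{\aleph_0}$, and choose a new point for each pair. Put $S_n:=\Omega\cap\phi^{-1}(T_n)$.

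Define $A\in\mathfrak A$ to equal $y_n$ on $S_n$ and to agree with a fixed member of $\mathfrak A$ outside $\Omega$. Let
$$\mathcal U:=\mathbb B(A,r),\qquad\mathcal L_n:=\{L\in\mathfrak A:L(S_n)\subset\Omega\}.$$
Suppose that $B\in\mathcal U$, $x\in S_n$ and $Bx\notin\Omega$. By (6.1), a segment of length less than $1/n$ joins $Bx$ to $H$. It contains a point $v$ with $s<f(v)\le f(x)$. Replacing each such $Bx$ by the corresponding $v$ shows that $\operatorname{dist}(B,\mathcal L_n)\le1/n$.

*Step 2. Independent families of mappings.* The set
$$\mathcal D:=\Big\{(C,C')\in\mathfrak A^2:\inf_{x\in\Omega}|\phi(Cx-C'x)|>0\Big\}$$
is open. It is also dense. Indeed, given $C,C'$, a small $\gamma>0$ and $x\in\Omega$, both points $(1-\gamma)C'x+\gamma z_i$, $i=0,1$, have $f$-value at most $f(x)$. One of them has $\phi$-value at distance at least $\gamma/2$ from $\phi(Cx)$, and we use it in place of $C'x$. Since $\mathcal D$ misses the diagonal, $\mathfrak A$ has no isolated points.

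For distinct $n_1,\dots,n_p$, define the *splice* of $(B,C_1,\dots,C_p)\in\mathfrak A^{p+1}$ to equal $C_i$ on $S_{n_i}$ and $B$ elsewhere. Splicing is continuous. It is also open, since a perturbation of the splice can be made separately on each piece. Therefore the set $\mathcal R_{p+1}$ of tuples whose splices lie in $G$ for all choices of distinct indices is residual.

Apply Lemma 3.4 with $\mathcal R_1=\mathfrak A$ and with $\mathcal R_2$ replaced by $\mathcal R_2\cap\mathcal D$. We obtain $B_0\in\mathcal U$, mappings $L_n\in\mathcal L_n$ converging to $B_0$, and Cantor sets $\mathcal C_{n,j}\subset\mathbb B(L_n,1/j)$, $j\ge n$.

*Step 3. The trajectory.* Choose $n_1$ and $x_1\in S_{n_1}$. Suppose that we have chosen $n_1<\dots<n_p$, a point $x_p\in S_{n_p}$, and mappings $C_i\in\bigcup_j\mathcal C_{n_i,j}$ for $i<p$. Since $L_{n_p}x_p$ lies in the open set $\Omega$, there is $j\ge n_p$ such that $Cx_p\in\Omega$ for all $C\in\mathcal C:=\mathcal C_{n_p,j}$.

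As $C$ ranges over $\mathcal C$, the splices of $(B_0,C_1,\dots,C_{p-1},C)$ with indices $n_1,\dots,n_p$ form a compact subset of $G$. For some $\varepsilon_p>0$, the closed $\varepsilon_p$-neighborhood of this set lies in $G_p$. Choose $n_{p+1}>n_p$ so that
$$\rho(L_n,B_0)+1/n\le\varepsilon_p\quad\text{for all }n\ge n_{p+1}.\tag{6.2}$$
The function $C\mapsto\phi(Cx_p)$ is continuous on $\mathcal C$. It is injective there, because pairs of distinct members belong to $\mathcal D$. Its range is therefore a Cantor set and meets $T_{n_{p+1}}$. Hence we can choose $C_p\in\mathcal C$ with $x_{p+1}:=C_px_p\in S_{n_{p+1}}$.

Let $B$ equal $C_p$ on $S_{n_p}$ for every $p$, and $B_0$ elsewhere. By (6.2), $B$ is within $\varepsilon_p$ of the splice of $(B_0,C_1,\dots,C_p)$. Thus $B$ is bounded and belongs to every $G_p$. Finally, $Bx_p=x_{p+1}\in\Omega$ for all $p$, so $B$ is not minimizing. $\square$

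For continuous mappings we use a horseshoe construction instead.

**Theorem 6.2.** *Suppose that $f$ is continuous, $\mathfrak A_c\ne\emptyset$ and* (Q$_c$) *fails. Then every residual subset of $\mathfrak A_c$ contains a mapping which is not minimizing.*

*Proof.* Take $E,H,s,t,r$ from the continuous version of Lemma 3.2. Let $G_1,G_2,\dots$ be open and dense in $\mathfrak A_c$.

*Step 1. Local modifications.* There is a continuous $\pi:X\to E$ such that
$$\|\pi u-y\|\le3\|u-y\|\qquad(u\in X,\ y\in E).$$
Indeed, following Dugundji [3], take a locally finite partition of unity $\{p_y\}_{y\in E}$ on $X\setminus E$ subordinate to the sets $\{u:\|u-y\|<2\operatorname{dist}(u,E)\}$. Put $\pi u:=\sum_yp_y(u)y$ outside $E$ and $\pi u:=u$ on $E$. Then $\|\pi u-u\|\le2\operatorname{dist}(u,E)$, which gives both the estimate and continuity on $E$.

Let $D=\{u\in K:\|u-x\|\le\kappa\}$, where $x\in K$. A *chart* for $D$ is a homothety $\sigma y=(1-\xi)x+\xi y$, with $\xi\in(0,1)$ so small that $\sigma(E)$ lies within $\kappa/4$ of $x$. Let $\tau$ be the identity or a chart for some ball, and suppose that
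$$f(\tau y)\le f(u)\quad\text{for all }y\in E\text{ and }u\in D.\tag{6.3}$$
Let $\chi:K\to[0,1]$ be continuous, equal to $1$ within $\kappa/2$ of $x$ and to $0$ outside $D$. We modify $B\in\mathfrak A_c$ on $D$ by setting
$$B'u:=(1-\chi(u))Bu+\chi(u)\,\tau\pi\sigma^{-1}u.$$
By (6.3), $B'\in\mathfrak A_c$. Moreover, for $y\in E$ and $u\in K$,
$$\|u-\sigma y\|\le\kappa/4\quad\Longrightarrow\quad\|B'u-\tau y\|\le3\xi^{-1}\|u-\sigma y\|.\tag{6.4}$$
When (6.4) holds, we say that $B'$ *carries* $\sigma$ to $\tau$. If $B'$ carries $\tau_j$ to $\tau_{j+1}$ for $0\le j\le k$, then induction gives
$$\sup_{y\in E}\|C^{k+1}\tau_0y-\tau_{k+1}y\|\to0\quad\text{as }\rho(C,B')\to0.\tag{6.5}$$

*Step 2. The initial mapping.* Fix $s<a<b<t$ and put
$$F:=\{a\le f\le b\},\qquad h(x):=\operatorname{dist}(x,H),\qquad d(x,x'):=\|x-x'\|+|f(x)-f(x')|.$$
The function $h$ is $1$-Lipschitz and positive on $F$. Choose $c_0\in K$ with $a<f(c_0)<b$. Let $\Gamma\subset F$ be a maximal set containing $c_0$ such that $d(c,c')\ge\min\{h(c),h(c')\}$ for distinct $c,c'\in\Gamma$. By maximality,
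$$\text{each }v\in F\text{ satisfies }d(v,c)<h(v)\text{ for some }c\in\Gamma.\tag{6.6}$$
The set $\Gamma$ has no accumulation point: such a point would lie in $F$, where $h>0$, and the continuity of $f$ would contradict the separation condition.

About each $c\in\Gamma$, choose a closed ball $D_c$ of $K$, of radius at most $\frac14\operatorname{dist}(c,\Gamma\setminus\{c\})$, on which $f>s$ and $d(\cdot,c)\le h(c)$. Arrange also that $a_0\le f<b$ on $D_{c_0}$ for some $a_0>a$. For distinct $c,c'$ we have $\operatorname{dist}(D_c,D_{c'})\ge\|c-c'\|/2$. Hence the balls are disjoint. They form a locally finite family, since otherwise $\Gamma$ would contain a Cauchy sequence of distinct points.

Choose a chart $\sigma_c$ for each $D_c$. Modify a member of $\mathfrak A_c$ on all these balls as in Step 1, with $\tau$ the identity. The result is continuous by local finiteness, and bounded because $E$ is bounded. We obtain $A\in\mathfrak A_c$ which carries every $\sigma_c$ to the identity. Let $\mathcal V_0$ be the open ball of radius $r/2$ about $A$ in $\mathfrak A_c$.

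*Step 3. The induction.* We construct nonempty open sets $\mathcal V_k\subset\mathcal V_0$, charts $\omega_k$ and numbers $a_k>a$ such that, for all $C\in\mathcal V_k$ and $y\in E$,
$$f(\omega_ky)<b,\qquad f(C^k\omega_ky)\ge a_k,\qquad\|C^{k+1}\omega_ky-y\|\le r.\tag{6.7}$$
For $k\ge1$ we also require that $\overline{\mathcal V_k}\subset\mathcal V_{k-1}\cap G_k$, that $\operatorname{diam}\mathcal V_k\le2^{-k}$, and that $\omega_k(E)$ lie within $2^{-k}$ of a single point of $\omega_{k-1}(E)$. For $k=0$, take $\omega_0:=\sigma_{c_0}$.

Suppose that stage $k$ is complete. By (3.2), there are $B\in\mathcal V_k\cap G_{k+1}$ and $0<\beta<(a_k-a)/2$ such that
$$f(Bx)\le f(x)-2\beta\quad\text{whenever }f(x)\ge a.$$
Choose $0<\theta<\min\{\beta/6,2^{-k-1}\}$ so that the closed $5\theta$-ball about $B$ lies in $\mathcal V_k\cap G_{k+1}$.

By (6.7), assertion (3.3) applies to the continuous mapping $B^{k+1}\omega_k$. Hence there are $y^*\in E$ and $w\in H$ such that the points $x_j:=B^j\omega_ky^*$ satisfy $\|x_{k+1}-w\|<\theta$. Also
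$$f(x_0)<b,\qquad f(x_k)\ge a_k,\qquad f(x_{j+1})\le f(x_j)-2\beta\quad(0\le j\le k).$$
The segment from $x_{k+1}$ to $w$ contains a point $v$ with $f(v)=f(x_k)-\beta$. Then $a+\beta<f(v)<b$ and $h(v)<\theta$. By (6.6), some $c\in\Gamma$ satisfies $d(v,c)<\theta$. Thus $h(c)<2\theta$ and $d(\cdot,v)<3\theta$ on $D_c$. Consequently,
$$\|u-x_{k+1}\|<4\theta,\qquad a+\beta/2<f(u)<f(x_k)-\beta/2\qquad(u\in D_c).\tag{6.8}$$

The points $x_0,\dots,x_k$ are distinct. Choose disjoint closed balls $W_j$ of $K$ about them, of radii less than $\theta$, such that
$$f(u)<b,\qquad|f(u)-f(x_j)|<\beta/2,\qquad\|Bu-x_{j+1}\|<\theta\qquad(u\in W_j).$$
Let $\tau_j$ be a chart for $W_j$, and put $\tau_{k+1}:=\sigma_c$. These inequalities and (6.8) show that (6.3) holds for $D=W_j$ and $\tau=\tau_{j+1}$, for each $j\le k$. Modifying $B$ on these balls gives $B'\in\mathfrak A_c$ which carries $\tau_j$ to $\tau_{j+1}$ and satisfies $\rho(B,B')\le5\theta$. In particular, $B'\in\mathcal V_k\cap G_{k+1}$.

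By (6.5), and by (6.4) applied to $A$, all $C$ sufficiently close to $B'$ satisfy
$$C^{k+1}\tau_0y\in D_c,\qquad\|AC^{k+1}\tau_0y-y\|\le r/2\qquad(y\in E).$$
Put $\omega_{k+1}:=\tau_0$ and $a_{k+1}:=a+\beta/2$, and let $\mathcal V_{k+1}$ be a sufficiently small ball about $B'$. Then (6.7) holds at stage $k+1$, by (6.8) and the inequality $\rho(C,A)<r/2$. The remaining requirements hold by construction.

*Step 4. Passage to the limit.* Choose $C_k\in\mathcal V_k$ and $u_k\in\omega_k(E)$. Both sequences are Cauchy, so $C_k\to C\in\bigcap_kG_k$ and $u_k\to u\in K$. Since $C$ is continuous, $C_k^ju_k\to C^ju$ for each fixed $j$. For $k\ge j$ we have $f(C_k^ju_k)\ge f(C_k^ku_k)>a$. Therefore $f(C^ju)\ge a>m$ for all $j$, and $C$ is not minimizing. $\square$

## 7. Proofs of the main results

*Proof of Theorems 2.1 and 2.2.* By Theorems 4.2 and 5.1, (a) implies (c) and (d). When $f$ is bounded on bounded sets, it also implies (e), (f) and (g). Each of (c) and (e) implies (b).

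The first term of a stably minimizing, normal or weakly normal sequence is a minimizing mapping. Splitting off the first term identifies $\mathfrak M$ with $\mathfrak A\times\mathfrak M$ and $\mathfrak M_b$ with $\mathfrak A\times\mathfrak M_b$. By Lemma 3.3, each of (d), (f) and (g) therefore implies (b). Finally, (b) implies (a) by Theorem 6.1.

The continuous case is proved in the same way, using Theorem 6.2. $\square$

*Proof of Theorem 2.3.* Part (i) follows from Theorems 4.3 and 5.1(ii), by taking the union over $q$ and $R$.

For (ii), let $\{u_n\}$ be dense in $K$. Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|u_n\|<\infty$. Any continuous linear functional attaining its supremum over $K$ at $\sum\lambda_nu_n\in K$ is constant on $K$. Translate this point to the origin and replace $X$ by the closed linear span of $K$.

The gauge $f(x):=\inf\{\lambda>0:x\in\lambda K\}$ is convex and lower semicontinuous, with $f(0)=0$ and $0\le f\le1$ on $K$. If a nonzero $\phi\in X^*$ attains its supremum over $K$ at $x$, then $\phi(x)>0$ by the choice of origin, and so $f(x)=1$.

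By the Bishop–Phelps theorem [2], such support points are dense in the boundary of $K$, which here is all of $K$. Thus (Q) fails at $y=0$ with $\eta=1/2$, and Theorem 6.1 applies. $\square$

We finish by showing that uniform continuity does not suffice for porosity.

**Example 7.1.** Let $K:=\{x\in\ell_2:0\le x_k\le4^{-k}\text{ for all }k\}$ and $f(x):=\sum_k2^kx_k$. Then $K$ is compact and $f$ is affine and uniformly continuous. Put $L:=\{f=1/4\}$ and fix $x^*\in L$. The nonempty closed set
$$Z:=\{A\in\mathfrak A:Ax^*\in L\}$$
contains no normal mapping. We claim that it is not $\sigma$-porous.

Otherwise, by Baire's theorem, some porous set $Z'\subset Z$, with constant $\alpha$, is dense in a nonempty relatively open set $W\subset Z$. Finitely supported points are dense in $L$, as one sees by truncating and then moving slightly toward $e_1/4$. Hence there is $A\in W$ with $Ax^*$ supported in some set $\{1,\dots,M\}$.

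Take $k>M$ large and put $r:=2\cdot4^{-k}/\alpha$. There is a ball $\mathbb B(A',\alpha r)\subset\mathbb B(A,r)\setminus Z'$. Let $v:=A'x^*$, and obtain $w$ from $v$ by setting its $k$th coordinate equal to $4^{-k}$. Then $\|w-v\|<\alpha r$ and, for large $k$,
$$f(v)\le\tfrac14\le\tfrac14-2^{M+1}r+2^{-k}\le f(w).$$
So the segment from $v$ to $w$ meets $L$. Redefining $A'$ at $x^*$ gives a member of $Z$ in $\mathbb B(A',\alpha r)$, and it belongs to $W$ if $k$ is large. This open ball must then meet $Z'$, a contradiction.
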